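\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Complexity of Conductance and Graph Rewiring Above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewiring methods for graph neural networks edit a graph to raise its conductance. A large complete graph has conductance about $1/2$, but some sparse graphs have more. We ask which graphs exceed $1/2$, and how hard it is to recognize them or to reach them by rewiring. We prove that every large graph of conductance at least $1/2+\eps$ is a star, or consists of a complete bipartite graph $K_{k,w}$, with $k$ odd and bounded, and a remainder whose size we bound sharply. It follows that conductance can be computed exactly in polynomial time on these graphs, using maximum flows. The boundary is exact: for a fixed rational $c\in(0,1]$, deciding whether the conductance is at least $c$ is in P if $c>1/2$ and is coNP-complete otherwise. For budgeted rewiring to conductance $c$ we obtain a trichotomy. The problem is coNP-hard for $c\le1/2$, NP-complete for $1/2<c<5/9$, and in P for $c\ge5/9$.
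\end{abstract}

\section{Introduction}

A graph neural network (GNN) moves information only along edges, so the cuts of its input graph limit what it can learn. This has made the graph itself an object of optimization.

\textbf{Oversquashing} is the loss of information that occurs when many messages share a narrow passage \cite{alon}. A standard measure of such passages is the conductance $\phi(G)$.

\textbf{Rewiring} adds and deletes edges to widen them. Chehreghani \cite{source} formalized the task as the problem GROC: can at most $K$ edge edits bring the conductance up to a given threshold?

That paper states that GROC is NP-complete. Its argument verifies a solution by computing conductance with a maximum flow, and its reduction uses a threshold above $1/2$. Neither step works as written. Conductance is NP-hard to compute \cite{sima}. The reduction outputs cubic graphs with $K=0$, and these have conductance at most $1/2+o(1)$ whatever the input.

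The two steps nevertheless suggest a question. Thresholds above $1/2$ can be met: stars have conductance $1$, and $K_{3,w}$ has conductance at least $5/9$. What do all such graphs look like? Could maximum flows really verify their conductance, and is rewiring NP-complete in this range?

\subsection{Contributions}

We answer these questions for every fixed threshold.

\begin{enumerate}
\item \textbf{Structure:} Every graph with $\phi(G)\ge1/2+\eps$ and a large number $m$ of edges, other than a star, has an odd number $k$ of hubs, $3\le k\le(2\eps)^{-1/2}$, such that
\[
\phi(G)\le\frac12+\frac1{2m}\Bigl(\frac wk-\frac r{2k+1}\Bigr)+O_\eps\Bigl(\frac1m\Bigr).
\]
Here $w$ counts the vertices whose neighbors are exactly the hubs, and $r=m-kw$ counts the remaining edges (Theorem~\ref{thm:structure}). The inequality is sharp for every $k$ and every admissible ratio $r/w$.

\item \textbf{Exact Computation:} The conductance of these graphs can be computed in time $n^{O(1/\eps)}$ (Theorem~\ref{thm:algorithm}). In contrast, testing $\phi(G)\ge c$ is coNP-complete for each rational $c\in(0,1/2]$, including $c=1/2$ (Theorem~\ref{thm:conp}).

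\item \textbf{A Trichotomy for Rewiring:} At a fixed threshold $c$, GROC is coNP-hard for $0<c\le1/2$, NP-complete for $1/2<c<5/9$, and in P for $c\ge5/9$ (Theorem~\ref{thm:rewiring}). Unless $\mathsf{NP}=\mathsf{coNP}$, it is therefore NP-complete exactly on the interval $(1/2,5/9)$.
\end{enumerate}

\subsection{Related Work}

\textbf{Large values of conductance.}
The closest work is the recent paper \cite{values}. It proves that, for every $\eps>0$, all but finitely many non-star graphs have conductance at most $5/9+\eps$, and it gives a stability theorem that singles out graphs resembling $K_{3,w}$. The constant $5/9$ is due to that paper. The device of placing heavy vertices deterministically and light vertices randomly also appears there. Our structure theorem covers the whole range above $1/2$, where every odd $k\ge3$ occurs. Its error term $O(1/m)$ is what settles rewiring at the endpoint $5/9$.

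\textbf{Computing conductance.}
\v{S}\'{\i}ma and Schaeffer \cite{sima}, adapting a reduction of Kaibel, proved hardness when the threshold is part of the input. Theorem~\ref{thm:conp} pads their construction to reach each fixed threshold. Maximum flow is known to find the best cut inside a given set of at most half the total volume \cite{lang}, and this handles one case of our algorithm. Another case uses the residual description of minimum cuts \cite{picard}. Our use of a spanning forest to improve on a random cut follows a familiar idea for Maximum Cut \cite{poljak}.

\textbf{Graph rewiring.}
Curvature and spectral heuristics are developed in \cite{topping,fosr}. Adding edges to maximize algebraic connectivity is NP-hard \cite{mosk}, and algorithms for that objective appear in \cite{manghiuc}. We take the definition of GROC from \cite{source} and use none of its theorems.

To our knowledge, earlier work gives neither an exact polynomial algorithm throughout the range above $1/2$ nor a classification of rewiring by its threshold.

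\section{Preliminaries}

\subsection{Basic Graph Notation}

Graphs $G=(V,E)$ are simple, with $n$ vertices and $m$ edges. We write $N(v)$ and $d_v$ for the neighborhood and degree of $v$. The number of edges inside $S$ is $e(S)$, and the number between disjoint sets is $e(S,S')$. The set of edges leaving $S$ is $\partial S$, and $\vol(S)=\sum_{v\in S}d_v$.

A nonempty set $T\subseteq V$ of \emph{hubs} determines the sets
\begin{align*}
W&=\{v:N(v)=T\}, & X&=V\setminus(T\cup W),\\
I&=\{v\in X:N(v)\subsetneq T\}, & Y&=X\setminus I,
\end{align*}
and the numbers $k=|T|$, $w=|W|$, $q=e(X)$ and $r=m-kw$. Each vertex of $Y$ has a neighbor in $Y$, so $|Y|\le2q$.

\subsection{Conductance and Sign Vectors}

The conductance of $G$ is
\[
\phi(G)=\min_{0<\vol(S)\le m}\frac{|\partial S|}{\vol(S)},
\]
and is taken to be $0$ if $m=0$. Isolated vertices do not affect it, so we discard them when analyzing or computing it. A \emph{star} may include isolated vertices, and has conductance $1$.

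Encode a cut by $x\in\{\pm1\}^V$, with $S=\{v:x_v=-1\}$, and put
\[
Q(x)=\sum_{uv\in E}x_ux_v,\qquad L(x)=\sum_vd_vx_v,\qquad J_c(x)=Q(x)-c|L(x)|.
\]
The cut has $(m-Q)/2$ edges, and its smaller side has volume $m-|L|/2$. Hence
\begin{equation}\label{eq:basic}
\phi(G)\ge c\quad\Longleftrightarrow\quad J_c(x)\le-(2c-1)m\ \text{ for all }x.
\end{equation}

Throughout, $\eps\in(0,1/2]$ is fixed. Constants in $O(\cdot)$ may depend on $\eps$, except in exponents. A graph is \emph{large} if $m$ exceeds a suitable constant depending only on $\eps$.

\section{Graphs of Conductance Above One Half}

\subsection{Extremal Examples}

\begin{lemma}[Hubs with a Matching]\label{lem:example}
Let $k\ge3$ be odd, $w\ge1$ and $0\le q\le w/k$. Add a matching of $q$ edges to the side of size $w+2q$ in $K_{k,w+2q}$. The resulting graph has conductance at least $\frac12+\frac1{2m}(w/k-q)$. In particular, $\phi(K_{3,w})\ge5/9$.
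\end{lemma}

\begin{proof}
Let $c\in[1/2,5/9]$ be the stated bound and $T$ the side of size $k$. Given $x$, we may assume that $j=\sum_{h\in T}x_h>0$. If $j=k$, then $S$ avoids $T$ and $|\partial S|\ge\frac k{k+1}\vol(S)\ge c\vol(S)$.

Otherwise $1\le j\le k-2$. Put $\lambda=\min(j/k,1/2)$. The edges between $T$ and any one other vertex contribute at most $|j-\lambda k|-\lambda j\le-\lambda$ to $Q-\lambda L$. A matching edge contributes at most $1+2\lambda$. Therefore
\[
J_c\le Q-\lambda L\le q-\lambda w\le q-w/k=-(2c-1)m.\qedhere
\]
\end{proof}

\subsection{Heavy Vertices and Multipliers}

In this subsection and the next, $G$ is large and is not a star, $\phi=\phi(G)\ge1/2+\eps$, and $\gamma=2\phi-1\ge2\eps$.

Put $\delta=\eps^2/50$ and $C_0=\{v:d_v>\delta^2m\}$. Choose a rooted spanning tree in each component of $G-C_0$, and call the resulting forest $F$. While some remaining rooted subtree has volume greater than $\delta m$, mark a deepest root of such a subtree and discard that subtree. Volumes are measured in $G$, so at most $2/\delta$ vertices are marked.

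Let $C$ consist of $C_0$ and the marked vertices. Then $|C|=O(1)$. The components of $F-C$, called \emph{pieces}, have volume at most $\delta m$.

Partition $V\setminus C$ into \emph{blocks}. Each component of $G-C$ with one or two vertices is a block. The union $Z$ of all other components is one further block.

A piece in $Z$ is either a whole tree of $F$, and then has at least three vertices, or is adjacent to a marked vertex. The marked vertices have total degree at most $2\delta m$. Thus $Z$ has at most $|Z|/3+2\delta m$ pieces, and at least $\frac23|Z|-2\delta m$ edges lie inside them.

For a block $b$ let $D_b=\vol(b)$. Set $f_b=0$ for a single vertex, $f_b=1$ for a pair, and $f_Z=\frac23|Z|$. For $\sigma\in\{\pm1\}^C$ let $s_b(\sigma)=\sum_{h\in C}\sigma_h\,e(h,b)$.

\begin{lemma}[Multipliers]\label{lem:multiplier}
For each $\sigma\in\{\pm1\}^C$ there is $\lambda\in[-\phi,\phi]$ with
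\[
\sum_b\bigl(|s_b-\lambda D_b|-\lambda s_b+f_b\bigr)\le-\tfrac34\gamma m.
\]
\end{lemma}

\begin{proof}
Choose $z_b\in[-1,1]$ for each block, and extend $\sigma$ to a random $x$. Each block $b\ne Z$ receives one common sign with mean $z_b$. Each piece in $Z$ receives one common sign with mean $z_Z$. These choices are independent. An edge between different pieces of $Z$ contributes $z_Z^2\ge0$ to $\E Q$, so
\[
\E Q\ge\sum_b(z_bs_b+f_b)-2\delta m-e(C).
\]
Put $\ell(z)=\sum_b(s_b+z_bD_b)$. Then $|\E L-\ell(z)|\le2e(C)$. Each independently signed set has volume at most $\delta m$, so $\operatorname{Var}L\le2\delta m^2$. Taking expectations in \eqref{eq:basic} gives
\[
\sum_b(z_bs_b+f_b)-\phi|\ell(z)|\le-\gamma m+(2\delta+\sqrt{2\delta})m+3e(C)\le-\tfrac34\gamma m.
\]
The left side is the minimum over $|\lambda|\le\phi$ of
\[
\sum_b\bigl(z_b(s_b-\lambda D_b)-\lambda s_b+f_b\bigr),
\]
which is affine in each of $z$ and $\lambda$. By the minimax theorem, one $\lambda$ works for all $z$. Maximizing over $z$ proves the lemma.
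\end{proof}

\subsection{Locating the Hubs}

We will compare two sign patterns that differ at one vertex, chosen through a random ordering of $C$. The following fact then forces many vertices to share a neighborhood.

\begin{lemma}[Medians]\label{lem:median}
In a uniformly random ordering, two distinct sets $T,T'$ of odd size have the same median with probability at most $1/2$.
\end{lemma}

\begin{proof}
By symmetry assume $i=|T'\setminus T|\ge1$. Generate the ordering by independent uniform labels in $[0,1]$, and condition on the relative order of $T$. The medians can agree only if the number of elements of $T'\setminus T$ before the median of $T$ takes one prescribed value.

This number is binomial with parameters $i$ and $u$, where the label $u$ of the median is distributed symmetrically about $1/2$. Its law is therefore symmetric about $i/2$, and every value other than $i/2$ has probability at most $1/2$. For even $i$, the value $i/2$ has probability at most $\binom i{i/2}2^{-i}\le1/2$.
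\end{proof}

\begin{lemma}[Coarse Structure]\label{lem:coarse}
There is a hub set $T$ of odd size $k$, with $3\le k=O(1)$, such that $2|I|\le w-\gamma m$ and
\begin{equation}\label{eq:majority}
\vol(U\cup W)>m\qquad\text{whenever }U\subseteq T\text{ and }|U|>k/2.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The pivot.} Fix a multiplier for each $\sigma$. Lemma~\ref{lem:multiplier} implies $\lambda\sum_bs_b>0$. Thus $\sum_bs_b$ never vanishes, and $\lambda$ has its sign.

Given an ordering of $C$, start with all signs negative and switch them to positive in that order. The sum $\sum_bs_b$ changes sign at a unique vertex $h$. Let $s_b^-$ and $s_b^+$ be the values of $s_b$ just before and just after this switch, and let $-1/B$ and $1/A$ be the corresponding multipliers. Then $A,B\ge1/\phi\ge1$.

Write $s_b^\pm=\rho_b\pm\iota_b$. Here $\iota_b=e(h,b)$, and $\rho_b$ is the number of edges from $b$ to vertices before $h$ minus the number to vertices after $h$. Multiply the two inequalities of Lemma~\ref{lem:multiplier} by $B$ and $A$ respectively, and add. We obtain
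\begin{equation}\label{eq:pivot}
\sum_bt_b\le-\tfrac34\gamma m(A+B),
\end{equation}
where
\[
t_b=|As_b^+-D_b|+|Bs_b^-+D_b|-2\iota_b+(A+B)f_b.
\]
The two absolute values sum to at least $|As_b^++Bs_b^-|$. For a single vertex $v$, the numbers $s_v^\pm$ have the parity of $d_v$ and differ by $2\iota_v\le2$. This gives four cases.
\begin{enumerate}
\item[(a)] If $d_v$ is odd and $h$ is the median of $N(v)$, then $t_v=|A-d_v|+|B-d_v|-2$.
\item[(b)] If $d_v$ is odd and $h$ is not the median, then $s_v^\pm$ have the same sign. When $\iota_v=1$, one of them has absolute value at least $3$. Hence $t_v\ge A+B$.
\item[(c)] If $d_v$ is even, then $s_v^\pm$ do not have opposite signs. Either both vanish and $t_v=2d_v\ge4$, or $t_v\ge2\min(A,B)-2\ge0$.
\item[(d)] For a pair or for $Z$ we have $f_b\ge\iota_b/2$, so $t_b\ge\iota_b(A+B-4)/2$.
\end{enumerate}

\textbf{Excluding stars.} Let $p$ be the number of neighbors of $h$ of degree one. Let $S$ consist of all vertices other than $h$ and these $p$ neighbors. Since $G$ is not a star, $\vol(S)>0$. Every edge of $\partial S$ joins $h$ to a different vertex of degree at least two, so $|\partial S|\le\vol(S)/2$. As $\phi>1/2$, we must have $\vol(S)>m$, that is, $d_h+p<m$.

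Suppose that $A+B\le4$. Negative terms then arise only in (d) and from vertices of degree one in (a), for which $t_v=A+B-4$. Hence
\[
\sum_bt_b\ge-(4-A-B)\frac{d_h+p}2\ge-\tfrac12\gamma m(A+B),
\]
where the last step uses $4\le2\phi(A+B)$. This contradicts \eqref{eq:pivot}, so $A+B>4$.

\textbf{Normalizing the terms.} A negative term can now arise only in (a), with $d_v\ge3$. Such a term exists. So there is an odd integer $\kappa\ge3$, necessarily unique, with
\[
\theta:=2-|A-\kappa|-|B-\kappa|\in(0,2].
\]
It follows that
\[
A+B\ge4+\theta\ge3\theta,\qquad\min(A,B)\ge1+\theta,\qquad|A-B|\le2-\theta.
\]
Put $\psi_b=t_b/\theta$. By \eqref{eq:pivot}, $\sum_b\psi_b\le-2\gamma m$. For a single vertex,
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi_v&=-1 &&\text{in (a) with }d_v=\kappa, &\qquad \psi_v&\ge3&&\text{in (b)},\\
\psi_v&\ge1 &&\text{in (a) with }d_v\ne\kappa, & \psi_v&\ge2&&\text{in (c)}.
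\end{aligned}
\end{equation}
Also $t_Z\ge\bigl(\frac23(4+\theta)-2\bigr)|Z|\ge\theta|Z|$, so $\psi_Z\ge|Z|$.

Every pair has $t_b\ge A+B-4\ge\theta$, so $\psi_b\ge1$. If its two vertices have at least two common neighbors, then $\psi_b\ge2$, by the following cases.
\begin{itemize}
\item If $\iota_b\le1$, then $t_b\ge2+\theta\ge2\theta$.
\item If $\iota_b=2$ and $\rho_b\ne0$, the absolute values add at least $A+B-2|A-B|\ge3\theta$ to the bound $A+B-4$.
\item If $\iota_b=2$ and $\rho_b=0$, the second common neighbor forces $D_b\ge8$. Thus $t_b\ge12-(A+B)$. Averaging this with $t_b\ge A+B-4$ gives $t_b\ge4\ge2\theta$.
\end{itemize}

\textbf{Averaging over orderings.} Choose the ordering uniformly at random. Some block has negative expected $\psi$. It must be a single vertex $v_0$ of odd degree $k\ge3$. Let $T=N(v_0)\subseteq C$ and $\omega=-\E\psi_{v_0}\in(0,1]$. Every vertex of $W\setminus C$ is a block with the same $\psi$ as $v_0$.

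Consider a single-vertex block $v\notin W$ of odd degree. By Lemma~\ref{lem:median}, the medians of $N(v)$ and $T$ differ with probability at least $1/2$. When they differ, $v$ or $v_0$ is in case (b).

If $d_v=k$, then by \eqref{eq:psi} the sum $\psi_v+\psi_{v_0}$ is always at least $-2$, and is at least $2$ when the medians differ. Hence $\E\psi_v\ge\omega$. If $d_v\ne k$, at most one of the two degrees equals $\kappa$. So $\psi_v+2\psi_{v_0}$ is always at least $-1$, and is at least $1$ when the medians differ. Hence $\E\psi_v\ge2\omega$.

Give a weight $\mu_b$ to each block outside $W$, starting with $\mu_Z=|Z|$. Single vertices of degree $k$, and pairs with at most one common neighbor, have weight $1$. All remaining blocks have weight $2$. We have shown that $\E\psi_b\ge\omega\mu_b$ in every case. Since $\omega\le1$, it follows that
\begin{equation}\label{eq:weights}
\sum_{b\text{ outside }W}\mu_b\le w-2\gamma m.
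\end{equation}

\textbf{The two conclusions.} Each vertex of $I\setminus C$ is a block of weight $2$. Thus $2|I|\le w-2\gamma m+2|C|\le w-\gamma m$.

For \eqref{eq:majority} it suffices to take $|U|=(k+1)/2$. Each block outside $W$ has $e(U,b)\le(|U|+1)\mu_b$. By \eqref{eq:weights},
\[
|\partial(U\cup W)|\le(|U|-1)w+(|U|+1)(w-2\gamma m)+e(C)\le2|U|w\le2e(U\cup W).
\]
So the boundary of $U\cup W$ is at most half its volume. Since $\phi>1/2$, that volume exceeds $m$.
\end{proof}

\subsection{Balancing with the Common Neighbors}

Let $T$ now be any hub set of odd size $3\le k=O(1)$ that satisfies \eqref{eq:majority}. We make no assumption on $\phi(G)$ in this subsection.

A \emph{partial assignment} is a vector $y\in\{\pm1\}^{V\setminus W}$. Its \emph{type} is $j=\sum_{h\in T}y_h$. Let $e_{++}$, $e_{--}$ and $e_{+-}$ count the edges of $G-W$ by the signs of their ends, and put
\[
\Phi_\lambda(y)=(1-2\lambda)e_{++}+(1+2\lambda)e_{--}-e_{+-},\qquad\Phi=\Phi_{1/k}.
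\]
If $x$ extends $y$ and its signs on $W$ sum to $u$, then
\begin{equation}\label{eq:extension}
L(x)=2(e_{++}-e_{--})+jw+ku,\qquad Q(x)-\frac jkL(x)=\Phi_{j/k}(y)-\frac{j^2w}k.
\end{equation}

Call $y$ \emph{adjustable} if it has type $1$ and $e_{++}-e_{--}\le(k-1)w/2$. In that case $L\le0$ at $u=-w$, while $L>0$ at $u=w$ by \eqref{eq:majority}. Since $L$ moves in steps of $2k$, some extension has $|L|\le k$. For every $c\in[0,1]$ this extension satisfies
\begin{equation}\label{eq:balanced}
J_c(x)\ge\Phi(y)-w/k-2k.
\end{equation}

Let $\Sigma$ be the set of $\sigma\in\{\pm1\}^T$ with sum $1$. For $\sigma\in\Sigma$ and $v\in I$ write $s_v=\sum_{h\in N(v)}\sigma_h$. Define $y^\sigma$ to equal $\sigma$ on $T$, to equal $+1$ at each $v\in I$ with $s_v>d_v/k$, and to equal $-1$ on the rest of $X$. If $T^\pm$ denote the hubs of each sign, then
\begin{equation}\label{eq:test}
\begin{split}
\Phi(y^\sigma)={}&\Bigl(1+\frac2k\Bigr)\bigl(q+e(T^-,Y)\bigr)-e(T^+,Y)\\
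&+\sum_{v\in I}\Bigl(\Bigl|s_v-\frac{d_v}k\Bigr|-\frac{s_v}k\Bigr)+O(1).
\end{split}
\end{equation}
The error term accounts for edges inside $T$.

\begin{lemma}[Averaging]\label{lem:average}
The average of $\Phi(y^\sigma)$ over $\sigma\in\Sigma$ is at least $q+\frac{k-1}{2k}|I|-O(1)$.
\end{lemma}

\begin{proof}
A hub is positive with probability $(k+1)/(2k)$. An edge between $T$ and $Y$ therefore contributes $-1/k^2$ on average. There are at most $k|Y|\le2kq$ such edges, so the first line of \eqref{eq:test} averages at least $q$.

For $v\in I$ choose $h\in N(v)$ and $h'\in T\setminus N(v)$. Exchanging their signs preserves the distribution of $\sigma$, and changes $s_v$ by $\pm2$ with probability $(k+1)/(2k)$. The triangle inequality gives $\E|s_v-d_v/k|\ge(k+1)/(2k)$. Since $\E s_v=d_v/k\le1$, the term of $v$ averages at least $(k-1)/(2k)$.
\end{proof}

\subsection{The Structure Theorem}

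We record the conclusion in a form that an algorithm can check.

\begin{definition}[Frame]
A \emph{frame} is a hub set $T$ of odd size $3\le k\le(2\eps)^{-1/2}$, with $w>0$, that satisfies \eqref{eq:majority} and has $\Phi(y^\sigma)\le w/k-\eps m$ for all $\sigma\in\Sigma$.
\end{definition}

\begin{theorem}\label{thm:structure}
Every large graph $G$ with $\phi(G)\ge1/2+\eps$, other than a star, has a frame for which
\begin{equation}\label{eq:main}
\phi(G)\le\frac12+\frac1{2m}\Bigl(\frac wk-\frac r{2k+1}\Bigr)+O\Bigl(\frac1m\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:coarse}, and put $\gamma=2\phi(G)-1$. Each $y^\sigma$ is adjustable, because
\[
e_{++}\le\frac{k+1}2|I|+e(T)\le\frac{k+1}4(w-\gamma m)+O(1)\le\frac{k-1}2w.
\]
By \eqref{eq:basic} and \eqref{eq:balanced},
\[
\Phi(y^\sigma)\le w/k-\gamma m+2k\le w/k-\eps m.
\]
We also have $r\le(2k+1)q+(k-1)|I|+e(T)$. Lemma~\ref{lem:average} now gives
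\[
\frac r{2k+1}\le q+\frac{k-1}{2k}|I|+O(1)\le\frac wk-\gamma m+O(1),
\]
which is \eqref{eq:main}. Since $w\le m/k$, it follows that $\eps\le1/(2k^2)+O(1/m)$. As $k$ is an integer, $k\le(2\eps)^{-1/2}$ for large $m$.
\end{proof}

The graphs of Lemma~\ref{lem:example} have $r=(2k+1)q$, so they attain \eqref{eq:main} up to its error term.

\section{Testing Conductance}

\subsection{Near-Optimal Assignments}

By Lemma~\ref{lem:average}, any frame in a large graph satisfies
\begin{equation}\label{eq:budget}
q+\frac{k-1}{2k}|I|\le\frac wk-\frac{\eps m}2.
\end{equation}
This inequality and the next lemma hold whatever the value of $\phi(G)$.

\begin{lemma}[Room to Balance]\label{lem:room}
Let $T$ be a frame in a large graph, and let $\Phi^*$ be the maximum of $\Phi$ over partial assignments of type $1$. Every $y$ of type $1$ with $\Phi(y)\ge\Phi^*-2k$ is adjustable. If $k\ge5$, every $y$ of type $1$ is adjustable.
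\end{lemma}

\begin{proof}
For $k\ge5$, use \eqref{eq:budget} and $k+2\le k(k+1)/(k-1)$ to get
\[
e_{++}\le(k+2)q+\frac{k+1}2|I|+O(1)\le\frac{k+1}{k-1}w\le\frac{k-1}2w.
\]

Let $k=3$, and suppose that $y$ gives the hubs $h_1,h_2,h_3$ the signs $+,+,-$. Here $3\Phi=e_{++}+5e_{--}-3e_{+-}$. Split $Y$ by sign into $Y^+$ and $Y^-$. We first show that
\begin{equation}\label{eq:local}
e(h_3,Y^+)\le e(Y^+)+O(1).
\end{equation}
Let $P$ be a component of $G[Y^+]$ with $p:=e(h_3,P)>e(P)$. It has at most $2|P|\le2e(P)+2$ edges to $\{h_1,h_2\}$. Making $P$ negative therefore raises $3\Phi$ by at least
\[
4\bigl(2p+2e(P,Y^-)-e(P)-2\bigr)\ge4\bigl(p-e(P)\bigr).
\]
For the last inequality, either $e(P)\ge1$ and $p\ge2$, or $P$ is a single vertex and has a neighbor in $Y^-$. The gains from different components add, and together they raise $\Phi$ by at most $2k$. This proves \eqref{eq:local}.

Put $a_i=e(h_i,Y)$. In \eqref{eq:test}, a vertex $v\in I$ contributes $|3s_v-d_v|-s_v\ge d_v$ to $3\Phi(y^\sigma)$, since $(d_v,s_v)$ is one of $(1,\pm1)$, $(2,0)$ and $(2,2)$. Average the frame inequalities for the two patterns whose negative hub is $h_1$ or $h_2$. This gives
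\[
5q+a_1+a_2-3a_3+\vol(I)\le w-3\eps m+O(1).
\]
For $y$ itself,
\[
e_{++}-e_{--}\le a_1+a_2+\vol(I)+e(Y^+)-e(h_3,Y^-)-e(Y^-)+O(1).
\]
Combining the two bounds,
\begin{align*}
e_{++}-e_{--}\le{}&w-3\eps m+\bigl[3e(h_3,Y^+)-4e(Y^+)\bigr]\\
&+\bigl[2e(h_3,Y^-)-5e(Y^+,Y^-)-6e(Y^-)\bigr]+O(1).
\end{align*}
The first bracket is at most $O(1)$ by \eqref{eq:local}. The second is at most $0$, because $e(h_3,Y^-)\le|Y^-|\le e(Y^+,Y^-)+2e(Y^-)$. Hence $e_{++}-e_{--}\le w$.
\end{proof}

\subsection{Polynomial Time Above One Half}

\begin{theorem}\label{thm:algorithm}
For every fixed rational $\eps\in(0,1/2]$ there is a deterministic algorithm, running in time $n^{O(1/\eps)}$, that either computes $\phi(G)$ or correctly reports that $\phi(G)<1/2+\eps$.
\end{theorem}

\begin{proof}
Stars and graphs with a bounded number of edges are handled directly. Otherwise, test each neighborhood $N(v)$ of size at most $(2\eps)^{-1/2}$ for being a frame. If none is, Theorem~\ref{thm:structure} shows that $\phi(G)<1/2+\eps$.

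Given a frame, we decide whether $\phi(G)\ge c$ for an arbitrary rational $c\in(1/2,1]$. This suffices, since $\phi(G)$ is one of $O(m^2)$ fractions. We search for a violation of \eqref{eq:basic}. Suppose that one exists. Let $x$ maximize $J_c$, let $y$ be its restriction to $V\setminus W$, and assume by symmetry that the type $j$ of $y$ is positive.

\emph{Case $j\ge ck$:} Making a negative vertex of $W$ positive changes $J_c$ by at least $2j-2ck\ge0$. So we may assume that the negative side $S$ avoids $U\cup W$ for some $U\subseteq T$ with $|U|>k/2$. By \eqref{eq:majority}, every set avoiding $U\cup W$ has volume below $m$. Minimizing $|\partial S|-c\vol(S)$ over these sets is a minimum $s$--$t$ cut problem. Solving it for each $U$ finds a violation.

\emph{Case $3\le j<ck$:} We show that this case cannot occur. Here $k\ge5$. Obtain $y'$ of type $1$ by making $(j-1)/2$ positive hubs negative, and compare $\Phi_{j/k}(y)$ with $\Phi(y')$ edge by edge.

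Among the edges from $T$ to a positive vertex of $X$, only those at switched hubs contribute positively to the difference, each by $2(1-j/k)$. At a negative vertex, only the edges to the $(k-j)/2$ originally negative hubs do, each by $2(j-1)/k$. Either way, the total at that vertex is at most $(j-1)(1-j/k)$. An edge inside $X$ contributes at most $2(j-1)/k$. Using $|X|\le|I|+2q$ and \eqref{eq:budget},
\[
\Phi_{j/k}(y)-\Phi(y')\le(j-1)(|I|+2q)+O(1)\le3(j-1)\frac wk+O(1).
\]
By Lemma~\ref{lem:room}, $y'$ has an extension $x'$ satisfying \eqref{eq:balanced}. Since $j/k<c$, equation \eqref{eq:extension} gives $J_c(x)\le\Phi_{j/k}(y)-j^2w/k$. Therefore
\[
J_c(x)-J_c(x')\le-(j-1)(j-2)\frac wk+O(1)<0,
\]
because $w/k\ge\eps m/2$. This contradicts the choice of $x$.

\emph{Case $j=1$:} Now
\[
J_c(x)=\Phi(y)-w/k+\bigl(L/k-c|L|\bigr).
\]
The last term is increasing for $L\le0$, decreasing for $L\ge0$, and zero at $L=0$. A maximizer of $\Phi$ is adjustable, so \eqref{eq:balanced} and the choice of $x$ imply $\Phi(y)\ge\Phi^*-2k$.

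Since $k\Phi(y)=k(r-2e_{+-})-2(e_{++}-e_{--})$, equation \eqref{eq:extension} gives
\[
L\equiv kr-k\Phi(y)+(k+1)w\pmod{2k}.
\]
The extensions of an adjustable assignment realize both the largest nonpositive and the smallest positive member of this residue class. So the best value of $J_c$ among them depends only on the value of $\Phi$. By Lemma~\ref{lem:room}, it suffices to find one assignment of type $1$ for each attained value of $\Phi$ in $[\Phi^*-2k,\Phi^*]$, and to try all $w+1$ values of $u$.

Fix $\sigma\in\Sigma$. In $G-W$, merge the negative hubs into a source and the positive hubs into a sink. Give every edge capacity $k$ in both directions, and add an arc of capacity $d_v$ from the source to each $v\in X$. With the negative vertices as the source side, $\Phi$ equals a constant minus $2/k$ times the cut capacity. We thus need one cut of each attained capacity within $k^2$ of the minimum.

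Compute an integral maximum flow. The capacity of a cut exceeds the minimum by the total residual capacity leaving it. Each cut we need therefore has at most $k^2$ outgoing arcs of positive residual capacity.

Enumerate all sets $R$ of at most $k^2$ such arcs. Form the set of vertices reachable from the source and the tails of $R$ along residual arcs outside $R$. A cut whose outgoing residual arcs are exactly $R$ exists if and only if this set contains neither the sink nor a head of $R$, and then this set is such a cut. Over all $\sigma$ and $R$, the work is $n^{O(k^2)}=n^{O(1/\eps)}$.

The algorithm runs the searches of the first and third cases, and accepts if neither finds a violation.
\end{proof}

\subsection{coNP-Completeness at and Below One Half}

\begin{theorem}\label{thm:conp}
For every fixed rational $c\in(0,1/2]$, deciding whether $\phi(G)\ge c$ is coNP-complete.
\end{theorem}

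\begin{proof}
\textbf{Membership in coNP:} A violating cut certifies a NO instance.

\textbf{coNP-hardness:} It is NP-complete to decide whether a graph $H_0$ has a cut with more than $b$ edges \cite{gjs}. Put $a=2|E(H_0)|$ and assume $0\le2b\le a$. Pad $H_0$ with isolated vertices so that it has $\nu\ge2a+6$ vertices. Let $H$ be two disjoint copies of it, and call corresponding vertices \emph{partners}. As in \cite{sima}, we start from the complement of $H$, which has $m_1=\nu(2\nu-1)-a$ edges.

Let $m$ be the largest integer with $m\equiv m_1\pmod2$ and $cm\le\nu^2-2b$. Then $cm>\nu^2-2b-1$ and $m\ge m_1$. Form $G$ by attaching $m-m_1$ leaves, so that partners receive equal numbers and every vertex receives $\ell$ or $\ell+1$ leaves, for some $\ell$.

Moving a leaf to the side of its neighbor removes a cut edge and changes each volume by one. Hence we need only consider cuts that keep leaves with their neighbors.

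\emph{Forward direction:} Suppose that $H_0$ has a cut with more than $b$ edges. Use it in one copy and its reverse in the other. Partners are separated, so each side has volume $m$. At most $\nu^2-2b-2<cm$ edges are cut, so $\phi(G)<c$.

\emph{Reverse direction:} Suppose that every cut of $H_0$ has at most $b$ edges. Let a side $S$ contain $s=\nu-t$ vertices of $H$, where $1\le s\le\nu$. Then
\[
|\partial S|\ge s(2\nu-s)-2b\ge cm-t^2,
\]
which settles $t=0$.

Put $D=2\nu-1+2\ell$. From $\nu D-a\le m\le\nu(D+2)$ we get $\nu-2\le cD\le\nu+1$. Moreover, $\vol(S)\le s(D+2)$ and $\vol(V\setminus S)\ge(\nu+t)D-2a$, so $\vol(S)\le m-tD+s+a$. For $t\ge1$ and $s\ge3$,
\[
|\partial S|-c\vol(S)\ge t(s-2)-\frac{s+a}2\ge\nu-3-\frac{\nu+a}2\ge0.
\]
For $s\le2$ we have $|\partial S|\ge s(2\nu-2)-2b\ge s(\nu+2)\ge c\vol(S)$. Thus $\phi(G)\ge c$.
\end{proof}

\section{Graph Rewiring at a Fixed Threshold}

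\subsection{Problem Formulation}

\begin{definition}[GROC at Threshold $c$]
Fix a rational $c\in(0,1]$. An instance of $\mathrm{GROC}_c$ is a graph $G=(V,E)$ and an integer $K\ge0$. It is a YES instance if some $G'=(V,E')$ has $|E\triangle E'|\le K$ and $\phi(G')\ge c$.
\end{definition}

\subsection{The Complexity Trichotomy}

\begin{theorem}\label{thm:rewiring}
The problem $\mathrm{GROC}_c$ is coNP-hard for $0<c\le1/2$, NP-complete for $1/2<c<5/9$, and in P for $5/9\le c\le1$.
\end{theorem}

\begin{proof}
\textbf{coNP-hardness for $c\le1/2$:} Take $K=0$ and apply Theorem~\ref{thm:conp}.

\textbf{Membership in NP for $c>1/2$:} The certificate is $G'$, and Theorem~\ref{thm:algorithm} verifies it.

\textbf{NP-hardness for $1/2<c<5/9$:} We reduce from Vertex Cover in graphs of maximum degree three \cite{gjs}. Let $(H,K)$ be an instance with $K\le|V(H)|$.

Write $c=\alpha/(\alpha+\beta)$ with $\alpha,\beta$ coprime. Then $1<\alpha/\beta<5/4$, so $\beta\ge5$. The number $g=\gcd(2\alpha,\beta)\in\{1,2\}$ is therefore at most $\beta/3$. Put $\xi=g/(\alpha+\beta)$, so that $0<3\xi\le1-c$.

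Create a set $T$ of three hubs. For integers $0\le a\le3\ell$, an $(\ell,a)$-\emph{gadget} consists of a center adjacent to $\ell$ satellites, which have $a$ edges to $T$ in total. Its \emph{load} is $2c\ell-(1-c)a$.
\begin{itemize}
\item For each vertex $u$ of $H$, create a $(2\beta,\,4\alpha-d_H(u))$-gadget. Its load is $(1-c)d_H(u)$.
\item For each edge $uv$ of $H$, create a gadget of load $\xi-2-2c$, and join its center to the centers of $u$ and $v$.
\end{itemize}
The second gadget exists. Indeed, $2\alpha\ell-\beta a=g-4\alpha-2\beta$ has an integer solution, and adding a large multiple of $(\beta,2\alpha)$ to $(\ell,a)$ ensures $0\le a\le3\ell$.

Let $X$ be the set of centers and satellites, and let $r'$ be $K$ plus the number of edges so far. Complete $G$ by adding $w=\lceil2r'/(5/9-c)\rceil$ vertices with neighborhood $T$. The budget is $K$.

For an edge $uv$ of $H$, let $S_{uv}\subseteq X$ be the union of the gadgets of $u$, $v$ and $uv$. The identity $c\vol(S)-|\partial S|=2c\,e(S)-(1-c)|\partial S|$ gives
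\begin{equation}\label{eq:excess}
c\vol(S_{uv})-|\partial S_{uv}|=\xi>0.
\end{equation}

\emph{Forward direction:} Given a cover of size at most $K$, join the center of each cover vertex to one hub. We exhibit a flow with at most one unit on each edge and net outflow at least $cd_v$ at every $v\notin T$. This proves $|\partial S|\ge c\vol(S)$ for all $S$ avoiding $T$.

Send one unit along each edge into $T$. A satellite with $i$ edges to $T$ sends $c(1+i)-i\in(-1,1)$ to its center. A center with $p$ edges other than satellite edges must then send its load plus $cp$ along those edges.

For a vertex $u$ outside the cover, this amount is $d_H(u)$, and we send one unit to each adjacent edge gadget. For a cover vertex it is $d_H(u)+c$. We send $1-\xi$ to each adjacent edge gadget, which suffices because $1+d_H(u)(1-\xi)\ge d_H(u)+c$. The center of an edge gadget may receive up to $2-\xi$, and it receives no more because one endpoint is in the cover.

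Now consider a cut that splits $T$. Its restriction to $K_{3,w}$ has smaller volume $v_0\ge w$. By Lemma~\ref{lem:example}, it has at least $\frac59v_0\ge c(v_0+2r')$ edges. Its smaller volume in $G'$ is at most $v_0+2r'$. Hence $\phi(G')\ge c$.

\emph{Reverse direction:} Let $G'$ be any solution. Since $\vol_{G'}(X)\le2r'\le3w-K\le|E'|$, every $S\subseteq X$ has $|\partial_{G'}S|\ge c\vol_{G'}(S)$. By the max-flow min-cut theorem, $G'$ has a flow with unit edge capacities in which each $v\in X$ has net outflow $c\,d_{G'}(v)$.

Let each vertex of $H$ own its gadget, and let an arbitrary endpoint own each edge gadget. Charge edits to vertices of $H$ as follows.
\begin{itemize}
\item An added edge that carries positive flow out of a vertex of $X$ is charged to the owner of that vertex's gadget.
\item A deleted edge between a center and its satellite is charged to their owner.
\item A deleted edge between the centers of $u$ and $uv$ is charged to $u$.
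\end{itemize}
At most $K$ vertices are charged. Suppose that neither endpoint of an edge $uv$ is charged, and put $S=S_{uv}$. No edge inside $S$ was deleted, and no added edge carries flow out of $S$. If $i$ edges of $\partial_GS$ were deleted, then
\[
c(\vol_G(S)-i)\le c\vol_{G'}(S)\le|\partial_GS|-i.
\]
This contradicts \eqref{eq:excess}. So the charged vertices form a cover.

\textbf{Polynomial time for $c\ge5/9$:} Apply Theorem~\ref{thm:structure} with $\eps=1/18$. A large non-star graph of conductance at least $5/9$ has $k=3$. Substituting $w=(m-r)/3$ in \eqref{eq:main} gives
\[
\frac59\le\frac59-\frac{8r}{63m}+O\Bigl(\frac1m\Bigr),
\]
so $r$ is bounded by an absolute constant.

Consequently, there is an absolute constant $r_0$ such that every feasible $E'$ has the following form. It consists of all edges between a set $T$ with $|T|\le3$ and a disjoint set $W$, together with a set $F$ of at most $r_0$ edges avoiding $W$. Stars have this form with $|T|=1$, and small graphs have it with $W=\emptyset$.

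Enumerate $T$, $F$ and $w=|W|$. These determine $G'$ up to isomorphism, so Theorem~\ref{thm:algorithm} decides whether the choice is feasible. Its edit distance from $G$ is minimized by taking for $W$ the $w$ vertices outside $T\cup V(F)$ with the most $G$-neighbors in $T$. Compare the least distance found with $K$.
\end{proof}

\section{Discussion}

Conductance is hard to compute because the volumes of the two sides must be balanced. Above $1/2$, the graph is forced to contain many interchangeable vertices, and they can balance every cut that matters. What remains is a small family of flow problems.

The same structure limits conductance as a measure of oversquashing. By \eqref{eq:budget}, a frame has $|Y|\le2w/k$. Deleting its $k$ hubs therefore isolates at least a $k/(k+2)\ge3/5$ fraction of the other vertices. A rewiring method that pushes the conductance of a large graph to $1/2+\eps$ must route all communication of most vertices through a bounded number of hubs. In this range, better edge expansion forces a severe vertex bottleneck.

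Two algorithmic questions remain. Our exponent grows with $1/\eps$, and we do not know whether time $f(\eps)\,n^{O(1)}$ is possible. We also do not settle the strict test $\phi(G)>1/2$, which lies between Theorems~\ref{thm:algorithm} and~\ref{thm:conp}.

\section{Conclusion}

Large graphs whose conductance is bounded away from $1/2$ from above are organized around an odd number of hubs. This makes $1/2$ the exact boundary for testing conductance in polynomial time, unless $\mathsf{P}=\mathsf{NP}$. Rewiring has a second boundary at $5/9$: it is NP-complete strictly between the two values and polynomial from $5/9$ onward.

\end{document}
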